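# How Strong Are $k$-partition Inequalities for Fixed-charge Network Flow Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow cover and three-partition flow cover inequalities are obtained by shrinking a network to two or three nodes. We study the bound obtained by shrinking a directed network on $n$ nodes to at most $k$ nodes in every possible way and adding every valid inequality of every shrunken problem. For constant capacity and nonnegative costs, we show that the worst-case integrality gap of this relaxation is $\Theta(n)$ for fixed $k$, is $n^{1-o(1)}$ for every $k=o(n)$, and is still $n^{\Omega(1)}$ for $k\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed. The lower bounds hold for acyclic networks with one supply node and no variable costs. The upper bounds, which are $n$, $O(n/\log\log k)$ and $4(n-k)+2$, hold for arbitrary capacities. On particular networks, in contrast, one additional part can close the whole gap and multiply the bound by $\Omega(n/k^2)$. For $k=2$, the three-partition flow cover inequalities achieve this improvement.

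**Keywords:** integer programming, fixed-charge network flow, $k$-partition, flow cover, integrality gap, expander.

## 1 Introduction

The *capacitated fixed-charge network flow* problem (CFNF) is a basic model for deciding which links of a distribution or communication network to open. Let $G=(V,A)$ be a digraph with $n$ nodes, demands $d_v$ that sum to zero, capacities $c_a>0$, variable costs $p_a\ge0$ and fixed costs $q_a\ge0$. For $S\subseteq V$, let $\delta^+(S)$ and $\delta^-(S)$ be the arcs entering and leaving $S$. The *excess* of a flow $y$ on $S$ is
$$e_y(S)=y(\delta^+(S))-y(\delta^-(S))-d(S).$$
The problem, which we always assume to be feasible, is
$$z^*=\min\{py+qx:\ e_y(v)=0\ \ (v\in V),\quad 0\le y_a\le c_ax_a,\ x_a\in\{0,1\}\ \ (a\in A)\}.$$
In the *constant capacity* case, $c_a=c$ for all $a$.

The usual way to derive cutting planes for CFNF is to partition the nodes and add up the conservation equations within each part. Two parts give the flow cover, lifted flow cover and flow pack inequalities [2, 12, 17]. Path inequalities [5] keep the nodes of a path as separate parts. Partitions with three or more parts have long been used in network design [1, 4, 6, 16]. Atamtürk, Gómez and Küçükyavuz [3] introduced three-partition flow cover inequalities for constant capacity CFNF, closed about 90% or more of the root gap with them on random instances, and suggested continuing to $k$ parts. This raises two questions. How much can an additional part gain? And how many parts are needed for a strong relaxation?

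The closest worst-case results concern two parts, in models without flow variables. Carr et al. [8] bound the gap of knapsack cover inequalities in capacitated network design in terms of the largest bond of the graph. Chakrabarty et al. [9] show that this gap can be $\Omega(n)$. Multi-row closures have been studied for packing and covering problems [7, 15]. For example, Jozefiak et al. [15] show that convexifying $t$ rows at a time leaves a gap of $\Theta(N/t)$ for all-or-nothing flow on a tree with $N$ requests. We know of no earlier worst-case analysis of CFNF relaxations with three or more parts.

In this work we analyze the closure of *all* inequalities from *all* partitions into at most $k$ parts. Let $\Gamma(n,k)$ be its worst-case integrality gap for constant capacity CFNF. By analogy with [15], one might expect $\Gamma(n,k)$ to be of order $n/k$. It turns out to be far larger, as Table 1 shows.

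| Number of parts | Lower bound | Upper bound |
|---|---|---|
| fixed $k\ge2$ | $\Omega(n)$ | $n$ |
| $4\le k\le\sqrt n$ | $\Omega(n/\log k)$ | $O(n/\log\log k)$ |
| $4\le k\le n^{1-\varepsilon}$ | $n/(\log n)^{O(1/\varepsilon)}$ | $O(n/\log\log k)$ |
| $4\le k=o(n)$ | $n^{1-o(1)}$ | $O(n/\log\log k)$ |
| $4\le k\le(1-\varepsilon)n$ | $n^{\Omega(\varepsilon/\log(2/\varepsilon))}$ | $O(n/\log\log k)$ |
| $k=n-j$ | $1$ | $4j+2$ |

Table 1: Bounds on $\Gamma(n,k)$ for fixed $\varepsilon\in(0,1)$ and large $n$ (Theorems 1 and 2).

Thus no family of inequalities derived from partitions with $o(n)$ parts can improve the worst-case guarantee of two-partitions by more than a factor $n^{o(1)}$. This holds however the inequalities are lifted and however the partitions are chosen. On individual networks the situation is different. Theorem 3 shows that the inequalities of [3] can be exact while the two-partition bound is smaller by a factor $\Omega(n)$, which is the largest possible order.

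Section 2 defines the closures and treats two-partitions. Section 3 proves the lower bounds, the remaining upper bounds and the comparison between consecutive levels. Section 4 concludes. We write $v(S)=\sum_{i\in S}v_i$, and logarithms are to base two. An arc is *open* if $x_a=1$ and *free* if $p_a=q_a=0$.

## 2 Partition closures and flow cover inequalities

For a partition $\Pi$ of $V$, let
$$X_\Pi=\{(x,y):\ e_y(S)=0\ \ (S\in\Pi),\quad 0\le y_a\le c_ax_a,\ x_a\in\{0,1\}\ \ (a\in A)\},$$
and let $T_\Pi=\operatorname{conv}X_\Pi$. Apart from the arcs inside the parts, which are subject only to their bounds, $T_\Pi$ is the single node flow polytope when $|\Pi|=2$. For $|\Pi|=3$ and constant capacity, it is the polytope studied in [3].

**Definition 1** ($k$-partition closure). For $2\le k\le n$, let
$$P_k=\bigcap_{|\Pi|\le k}T_\Pi,\qquad z_k=\min\{py+qx:(x,y)\in P_k\}.$$
Let $\Gamma(n,k)$ be the least number such that $z^*\le\Gamma(n,k)z_k$ for every constant capacity instance on $n$ nodes.

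We have $z_2\le z_3\le\dots\le z_n=z^*$. Points of $P_2$ satisfy all conservation equations and the flow cover inequalities of every cut. Points of $P_k$ also satisfy every inequality derived from at most $k-1$ of the conservation equations.

The results in the rest of this section allow arbitrary capacities. They use standard extreme point rounding and the following theorem of Gale [11]: for $u\ge0$, there is a flow $0\le y\le u$ with zero excess at every node if and only if $u(\delta^+(S))\ge d(S)$ for all $S\subseteq V$.

Fix $(x,y)\in P_2$ and $K\ge1$. For $\beta\in\mathbb R^V_+$, let $A_\beta$ be the set of arcs $a=(i,j)$ with $q_a\le\min\{\beta_i,\beta_j\}$. Let $u_a=\min\{c_a,Ky_a\}$ for $a\in A_\beta$, and let $u_a=0$ otherwise. A set $S$ is *$\beta$-deficient* if $u(\delta^+(S))<d(S)$.

**Proposition 1.** *If no set is $\beta$-deficient, then*
$$z^*\le K\sum_{a\in A_\beta}(p_ay_a+q_ax_a)+\beta(V)-\min_v\beta_v.$$

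*Proof.* Consider the minimum cost flow problem on $A_\beta$ with capacities $c_a$ and unit costs $p_a+q_a/c_a$. By Gale's theorem it has a solution bounded by $Ky$. Since $y_a/c_a\le x_a$, its optimal value is at most the first term above.

Open the support of an optimal extreme point. The linear costs pay the fixed costs of the saturated arcs. The other open arcs form a forest. Root each tree, and charge each of its arcs to the endpoint farther from the root. Node $v$ is charged at most $\beta_v$, and some node is not charged. □

**Proposition 2.** *Suppose that $(x,y)$ is the mean of a random point of $X_\Pi$ whose open arcs all lie in $A_\beta$ with probability at least $1/K$. Then no union of parts of $\Pi$ is $\beta$-deficient.*

*Proof.* The mean flow conditional on this event lies between $0$ and $u$, and it has zero excess on every union of parts. □

**Proposition 3.** *Every instance satisfies $z^*\le nz_2$.*

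*Proof.* Let $(x,y)$ attain $z_2$, and let $\beta_v=z_2$ for all $v$. Put $\theta=x(A\setminus A_\beta)$. Every arc outside $A_\beta$ has fixed cost greater than $z_2$. Hence $\theta<1$, and the cost of $(x,y)$ on $A_\beta$ is at most $(1-\theta)z_2$.

For any two-partition $\Pi$, write $(x,y)$ as the mean of a random point of $X_\Pi$. Some arc outside $A_\beta$ is open with probability at most $\theta$. By Proposition 2 with $K=1/(1-\theta)$, no set is $\beta$-deficient. Proposition 1 gives $z^*\le z_2+(n-1)z_2$. □

## 3 $k$-partition analysis

### 3.1 Preliminaries

To bound $z_k$ from above we need one point that lies in all the polytopes $T_\Pi$. Cheap solutions for different partitions have different flows. The next proposition reconciles these flows at a small cost.

**Proposition 4.** *Let $y^*$ have zero excess at every node, let $(\bar x,\bar y)\in T_\Pi$, and let $0<\theta<1$. Suppose that*
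$$0\le\bar y_a+(y^*_a-\bar y_a)/\theta\le c_a,\qquad a\in A.\tag{1}$$
*Then $(x,y^*)\in T_\Pi$ whenever $\min\{1,\bar x_a+\theta\}\le x_a\le1$ for all $a$.*

*Proof.* The flow $y'=\bar y+(y^*-\bar y)/\theta$ has zero excess on every part, so $(\mathbf 1,y')\in X_\Pi$. The point $(1-\theta)(\bar x,\bar y)+\theta(\mathbf 1,y')$ lies in $T_\Pi$ and has flow $y^*$. Opening an arc preserves membership in $X_\Pi$. Hence increasing $x$ within $[0,1]^A$ preserves membership in $T_\Pi$. □

We now reduce the construction of hard instances to a question about reachability. A *$(w,L,D)$-graph* is a digraph $H$ with layers $V_0,\dots,V_L$ of $w$ nodes each, where $L\ge1$. All arcs go from one layer to the next, and every node outside $V_L$ has between $1$ and $D$ out-neighbors. The nodes of $V_L$ are called *terminals*. Each node reaches at most $D^L$ terminals.

Given a partition $\Pi$ of the nodes of $H$, let $\rho(U)$ be the number of terminals reachable from $U$ when we may both follow arcs and move between nodes of the same part.

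**Definition 2** (Fragile graph). For an integer $1\le R\le w$, the graph $H$ is *$(k,R)$-fragile* if, for every partition into at most $k$ parts, at least half of the nodes $v\in V_0$ satisfy $\rho(\{v\})\ge R$.

**Example 1.** Suppose that $H$ consists of $w$ disjoint paths and that $k$ divides $w$. If each part consists of $w/k$ whole paths, then $\rho(\{v\})=w/k$ for all $v$. So $H$ is not $(k,R)$-fragile for $R>w/k$. To get beyond the order $n/k$, we need graphs that cannot be shrunk in such a consistent way.

**Proposition 5.** *If a $(k,R)$-fragile $(w,L,D)$-graph exists and $n\ge\max\{k,(L+2)w+1\}$, then*
$$\Gamma(n,k)\ge\frac{R}{3D^L}.$$

*Proof.* Add to $H$ a source $s$, a hub $h$, and a directed path $Q$ from $s$ to $h$ through $n-(L+1)w-2$ new nodes. The path has at least $w$ arcs. All variable costs are zero, and the arcs of the network are as follows.

- The arcs of $Q$, and the arcs $(s,v)$ for $v\in V_0\cup\dots\cup V_{L-1}$, have fixed cost one. There are at most $n$ such arcs.
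- The arcs of $H$, and the arcs $(h,v)$ for $v\in V_L$, are free.
- The *direct* arcs $(s,v)$ for $v\in V_L\cup\{h\}$ are free.

Every arc has capacity $c=n(|A|+1)w$. Each terminal has demand $c+1$, the hub has demand $c-(w-R)$, and $s$ supplies the total $c(w+1)+R$. All other demands are zero.

*The integer optimum.* A solution that opens all of $Q$ costs at least $w\ge R$. In any other solution $Q$ carries no flow, so $h$ sends out at most $w-R$ units. Every terminal needs at least one unit beyond what its direct arc can carry. Hence at least $R$ terminals receive flow on arcs of $H$. This flow enters $H$ on arcs of cost one, each of which leads to at most $D^L$ terminals. Therefore $z^*\ge R/D^L$.

*A common flow.* Saturate the direct arcs, send $R$ units along $Q$, and send one unit on each arc $(h,v)$. This flow is feasible. Every non-direct arc $a$ lies on a path of non-direct arcs from $s$ to some terminal $v$. For each such $a$, move $w$ units from the direct arc $(s,v)$ to this path. The resulting flow $y^*$ has zero excess everywhere, and
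$$w\le y^*_a\le c/n\ \text{ on non-direct arcs},\qquad c-c/n\le y^*_a\le c\ \text{ on direct arcs}.\tag{2}$$

*A point of $P_k$.* Let $|\Pi|\le k$, and restrict $\Pi$ to $H$. For each $v\in V_0$ with $\rho(\{v\})\ge R$, we define a point of $X_\Pi$. Open $(s,v)$ and all free arcs, and saturate the direct arcs. Choose $R$ of the terminals counted by $\rho(\{v\})$. For each of them, send one unit on $(s,v)$ and then along a simple path, in the shrunken copy of $H$, from the part of $v$ to the part of the terminal. Send one unit from $h$ to each of the other $w-R$ terminals. Every part then has zero excess.

Let $(\bar x,\bar y)$ be the average of these points, of which there are at least $w/2$. Then $\bar x_{(s,v)}\le2/w$ for $v\in V_0$, and $\bar x_a=0$ on the other arcs of cost one. Moreover, $\bar y_a=c$ on direct arcs and $0\le\bar y_a\le w$ elsewhere. By (2), condition (1) holds with $\theta=1/n$.

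Let $x^*$ equal one on free arcs, $\min\{1,2/w+1/n\}$ on the arcs from $s$ to $V_0$, and $1/n$ on the remaining arcs. Proposition 4 gives $(x^*,y^*)\in T_\Pi$. This point does not depend on $\Pi$, and it costs at most $3$. Hence $z_k\le3$. □

### 3.2 Lower bounds

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for $2\le k\le n$:*

*(a) if $k\le\sqrt n$, then $\Gamma(n,k)\ge n/(C\log k)$;*

*(b) if $r=n/k\ge4$, then $\Gamma(n,k)\ge n^{1-C\log\log r/\log r}$;*

*(c) if $0<\varepsilon<1$ and $k\le(1-\varepsilon)n$, then $\Gamma(n,k)\ge\frac18\,n^{\varepsilon/(C\log(2/\varepsilon))}$.*

*These bounds hold already for simple acyclic networks with one supply node, zero variable costs, fixed costs in $\{0,1\}$, and integer demands and capacity bounded by a polynomial in $n$.*

For parts (b) and (c), the idea is that reachable sets in a random layered graph grow by a factor of about $D$ per layer, and that merging nodes into groups of size $b$ multiplies this rate by about $b$. There are two difficulties. The partition is chosen after the graph, and its parts may be spread over many layers. The next two propositions deal with these in turn. Both assume that $w,D,R$ are positive integers with
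$$0<\eta\le\tfrac1{12},\qquad\gamma=\eta^2/4,\qquad D\ge\gamma^{-2},\qquad R\le\tfrac\gamma3\,w^{1-6/(\gamma D)}.\tag{3}$$

Consider a bipartite digraph with arcs from $I$ to $J$, and a family $\mathcal B$ of disjoint subsets of $J$, called *blocks*. For $U\subseteq I$, let $N_{\mathcal B}(U)$ be the union of the blocks that contain an out-neighbor of $U$.

**Proposition 6.** *Under (3), there is a bipartite digraph with $|I|=|J|=w$, in which each node of $I$ has between $1$ and $D$ out-neighbors, with the following property. For every family $\mathcal B$ of disjoint blocks of size at most an integer $m$, there is a set $Y\subseteq I$ with $|Y|\ge(1-\eta)w$ such that*
$$|N_{\mathcal B}(U)|\ge\min\{K|U|,R\}\quad\text{for all }U\subseteq Y,\qquad\text{where }K=D\Big(\frac1w\sum_{B\in\mathcal B}|B|^2-\frac{\eta m}2\Big).\tag{4}$$

The proof is in Appendix A.

**Proposition 7.** *Assume (3). Let $H$ be the $(w,L,D)$-graph with a copy of the graph of Proposition 6 between every two consecutive layers. If some integer $b\ge2$ satisfies*
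$$\big((1-2\eta)D\big)^L\;b^{\,(1-3\eta)L-(b-1)k/w}\ge R,\tag{5}$$
*then $H$ is $(k,R)$-fragile.*

*Proof.* Fix a partition $\Pi$ with at most $k$ parts. Call a set $Y$ *$t$-rich* if $\rho(U)\ge\min\{t|U|,R\}$ for all $U\subseteq Y$. Let $t_i$ be the largest $t\le R$ for which $V_i$ has a $t$-rich subset of size at least $(1-\eta)w$, and let $Y_i$ be such a subset. Clearly $t_L\ge1$. If $t_0=R$, then every $v\in Y_0$ has $\rho(\{v\})\ge R$, as required. Suppose therefore that $t_0<R$.

*Passing to the previous layer.* Let $i\ge1$ and $t\ge1$, and let $Y\subseteq V_i$ be $t$-rich. Split $Y$ into a family $\mathcal B$ of blocks, each contained in a part of $\Pi$. For $U\subseteq V_{i-1}$, every node of $N_{\mathcal B}(U)\subseteq Y$ can be reached from $U$ by an arc and a move within a part. Hence $\rho(U)\ge\min\{t|N_{\mathcal B}(U)|,R\}$. Since $t\ge1$, Proposition 6 gives
$$t_{i-1}\ge\min\{Kt,R\},\tag{6}$$
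with $K$ as in (4).

Take $Y=Y_i$ with singleton blocks, so that $K\ge(1-2\eta)D\ge2$. Downward induction gives $1\le t_L\le\dots\le t_0<R$. Thus (6) always yields $t_{i-1}\ge Kt$, and in particular
$$t_{i-1}\ge(1-2\eta)D\,t_i\ge2t_i.\tag{7}$$

*Parts that are spread over several layers.* For $1\le i\le L$, call $v\in Y_i$ *thick* if its part contains at least $b$ nodes of $Y_i$, and *thin* otherwise. List the thin nodes of each part in nondecreasing order of layer. Give each of them, except the first $b-1$, as its *partner* the node $b-1$ positions earlier in the list. Distinct nodes have distinct partners. A partner lies in a strictly earlier layer, because a part has at most $b-1$ thin nodes in any one layer.

Let $Z_i\subseteq Y_i$ be the set of thin nodes that have a partner. We claim that $|Z_i|<\eta w$. Let $U\subseteq Z_i$ be nonempty, and let $U_j\subseteq Y_{i-j}$ be the set of its partners in layer $i-j$. Some $j\ge1$ has $|U_j|\ge2^{-j}|U|$, and (7) gives $t_{i-j}\ge2^{j-1}t_{i-1}$. Therefore
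$$\rho(U)\ge\rho(U_j)\ge\min\{t_{i-1}|U|/2,\ R\}.$$
So $Z_i$ is $(t_{i-1}/2)$-rich, and $t_{i-1}/2\ge1$ by (7). If $|Z_i|\ge\eta w$, then singleton blocks on $Z_i$ give $K\ge D\eta/2$. Then (6) yields $t_{i-1}\ge(D\eta/4)\,t_{i-1}$, which is impossible because $D\ge16/\eta^4$. This proves the claim.

It follows that there are at most $(b-1)k+\eta Lw$ thin nodes. If $Y_i$ contains $\tau_iw$ thick nodes, then
$$\sum_{i=1}^L(\tau_i-\eta)\ge(1-3\eta)L-(b-1)k/w.\tag{8}$$

*The gain from thick nodes.* Within each part, split the thick nodes of $Y_i$ into blocks of size between $b$ and $2b$. Make each thin node of $Y_i$ a singleton block. Then $\frac1w\sum_B|B|^2\ge1-\eta+(b-1)\tau_i$, and (4) with $m=2b$ gives
$$K\ge D\big(1-2\eta+(b-1)(\tau_i-\eta)\big).$$
By convexity, $1+(b-1)\tau\ge b^\tau$ for $0\le\tau\le1$. Hence, if $\tau_i\ge\eta$,
$$t_{i-1}\ge(1-2\eta)D\,b^{\tau_i-\eta}\,t_i.$$
If $\tau_i<\eta$, the same inequality follows from (7). Multiplying over $i=1,\dots,L$ and using (8) and (5) gives $t_0\ge R$, a contradiction. □

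*Proof of Theorem 1.* In each case we take $w=\lfloor(n-1)/(L+2)\rfloor$ and apply Proposition 5. For $w\ge2$, its networks have the properties stated in the theorem. Any claimed bound that is at most one holds trivially.

*Part (a).* We may assume $n\ge12$. Let $L=1$, so that $w\ge n/4$. Let $R=\lceil w/2\rceil$ and $D=\lceil4\log k\rceil+11$. Each node of $V_0$ draws $D$ out-neighbors independently and uniformly from $V_1$.

If the resulting graph is not $(k,R)$-fragile, then there exist

- a labeling of its $2w$ nodes by $1,\dots,k$,
- a set $F\subseteq V_0$ with $|F|\ge w/2$, and
- sets $Y_1,\dots,Y_k\subseteq V_1$ of size at most $w/2$, each a union of label classes of $V_1$,

such that every node of $F$ with label $i$ has all its out-neighbors in $Y_i$. Indeed, let $F$ be the set of nodes of $V_0$ with $\rho(\{v\})<R$. Let $Y_i$ be the set of terminals reachable from part $i$ if this part meets $F$, and let it be empty otherwise.

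There are at most $k^{2w}2^w2^{k^2}$ choices of these objects, and each has the stated property with probability at most $2^{-Dw/2}$. Since $k^2\le4w$ and $D/2>2\log k+5$, the product is less than one. So a fragile graph exists, and $\Gamma(n,k)\ge n/(24D)$.

*Part (b).* By increasing $C$, we may assume that $r$, and hence $n$, exceeds a sufficiently large absolute constant. Let $\eta=1/12$ and
$$L=\Big\lceil\frac{4\log n}{\log r}\Big\rceil,\quad D=\lceil\gamma^{-2}\log r\rceil,\quad b=\Big\lfloor\frac r{16}\Big\rfloor+1,\quad R=\Big\lfloor\frac\gamma3\,w^{1-1/\log r}\Big\rfloor.$$
Then $w\ge n/(4L)$, $R\ge1$ and $b\ge\sqrt r$. Since $6/(\gamma D)\le1/\log r$, condition (3) holds. Also $(b-1)k/w\le n/(16w)\le L/4$. So the left side of (5) is at least $b^{L/2}\ge r^{L/4}\ge n\ge R$. Propositions 5 and 7 give
$$\Gamma(n,k)=\Omega\Big(\frac{n^{1-1/\log r}}{LD^L}\Big).$$
Here $LD^L\le(2D)^L=n^{O(\log\log r/\log r)}$. The constant factor can be absorbed in the exponent, because $n^{1/\log r}\ge2$.

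*Part (c).* Let
$$\eta=\frac\varepsilon{28},\quad b=2,\quad D=\lceil\gamma^{-2}\rceil,\quad L=\Big\lfloor\frac{\log n}{4\log(2D)}\Big\rfloor,\quad R=\lfloor2^{\varepsilon L/4}D^L\rfloor.$$
We show that $\Gamma(n,k)\ge2^{\varepsilon L/4}/6$. This suffices, because that quantity is at least $\frac18n^{\varepsilon/(16\log(2D))}$ and $\log(2D)=O(\log(2/\varepsilon))$. The inequality is trivial if $L<8/\varepsilon$, so assume $L\ge8/\varepsilon$.

Since $n\ge(2D)^{4L}\ge(L+3)^4$, we have $w\ge n/(L+3)\ge n^{3/4}$. Both $R$ and $3/\gamma$ are at most $(2D)^L\le n^{1/4}\le w^{1/3}$, and $6/(\gamma D)\le1/3$. So (3) holds.

Next, $k/w\le(1-\varepsilon)(L+3)\le(1-\varepsilon/2)L$ and $1-2\eta\ge2^{-4\eta}$. The left side of (5) is therefore at least
$$D^L2^{(\varepsilon/2-7\eta)L}=D^L2^{\varepsilon L/4}\ge R.$$
Propositions 5 and 7 give $\Gamma(n,k)\ge R/(3D^L)\ge2^{\varepsilon L/4}/6$. □

*Remark 1.* By part (c), a bounded worst-case gap requires $n-k=O(n\log\log n/\log n)$. In a partition with that many parts, almost every node is a part by itself.

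*Remark 2.* The gap improvement reported in [3] compares a bound with the linear programming value $z_{LP}$. Since $(z_k-z_{LP})/(z^*-z_{LP})\le z_k/z^*$, this measure tends to zero on the networks of Theorem 1, even for $k=\lfloor0.99n\rfloor$.

### 3.3 Strength of the $k$-partition inequalities

#### 3.3.1 Upper bounds

The bound of Proposition 3 can be improved when $k$ is large.

**Theorem 2.** *For arbitrary capacities, nonnegative costs and $2\le k\le n$:*

*(a) $z^*\le O(n/\log\log k)\,z_k$ if $k\ge4$;*

*(b) $z^*\le\min\{n,\ 4(n-k)+2\}\,z_k$.*

*Proof.* *Part (a).* Let $t=\lfloor(\log\log k)/6\rfloor$. By Proposition 3 we may assume $t\ge1$ and $z_k>0$. Let $(x,y)$ attain $z_k$, and let $K=2\log k$. Divide $V$ into groups $W_1,\dots,W_t$ of size at most $\lceil n/t\rceil$.

For each $m\in\mathbb Z^t_+$ with $\sum_im_i\le5t$, define $\beta^m_v=m_iz_k/t$ for $v\in W_i$. There are $\binom{6t}t\le2^{6t}\le\log k$ such vectors, and each has $\beta^m(V)\le5\lceil n/t\rceil z_k$.

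Every arc set $F$ with $q(F)\le2z_k$ is contained in some $A_{\beta^m}$. To see this, let $g_i$ be the largest fixed cost of an arc of $F$ with an endpoint in $W_i$, or zero if there is none. Then $\sum_ig_i\le4z_k$, and we can take $m_i=\lceil tg_i/z_k\rceil$.

Suppose that for every $m$ there is a $\beta^m$-deficient set $S_m$. These sets generate a partition $\Pi$ with at most $2^{\log k}=k$ parts. So $(x,y)$ is the mean of a random point of $X_\Pi$. By Markov's inequality, this point has fixed cost at most $2z_k$ with probability at least $1/2$. Hence, for some $m$, all its open arcs lie in $A_{\beta^m}$ with probability at least $1/K$. This contradicts Proposition 2, since $S_m$ is a union of parts.

Thus some $\beta^m$ has no deficient set. Proposition 1 gives $z^*\le(2\log k+5\lceil n/t\rceil)z_k$, which proves (a) because $k\le n$.

*Part (b).* Let $j=n-k$. By Proposition 3 we may assume $2j+1\le n$, and it remains to prove $z^*\le(4j+2)z_k$. Fix $Z\subseteq V$ with $|Z|=2j+1$. For $W\subseteq Z$ with $|W|=j+1$, let $\Pi_W$ consist of $W$ and singletons. It has $k$ parts, so we can fix a point $(x^W,y^W)\in X_{\Pi_W}$ of cost at most $z_k$.

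Let $\mathcal Y$ be the set of flows $y$ that have zero excess at every node outside $Z$ and satisfy $0\le y\le\max\{y^W,y^{W'}\}$ for some $W,W'$. This set is compact. We claim that for every $\pi\in\mathbb R^Z$ there is $y\in\mathcal Y$ with $\sum_{v\in Z}\pi_ve_y(v)\ge0$.

Order $Z$ by nonincreasing $\pi$. Let $W$ and $W'$ be its first and last $j+1$ nodes, and let $u=\max\{y^W,y^{W'}\}$. By linear programming duality, $\pi$ extends to $V$ so that
$$\max\Big\{\sum_{v\in Z}\pi_ve_y(v):\ 0\le y\le u,\ e_y(v)=0\ (v\notin Z)\Big\}=\max_{0\le y\le u}\ \sum_{v\in V}\pi_ve_y(v).$$
Every level set $S_\tau=\{v:\pi_v>\tau\}$ either contains $W$ or is disjoint from $W'$. It is therefore a union of parts of $\Pi_W$ or of $\Pi_{W'}$, and so $u(\delta^+(S_\tau))\ge d(S_\tau)$. Set $y_a=u_a$ on the arcs along which $\pi$ strictly increases, and $y_a=0$ on the others. Since $e_y(V)=0$,
$$\sum_{v\in V}\pi_ve_y(v)=\int e_y(S_\tau)\,d\tau=\int\big(u(\delta^+(S_\tau))-d(S_\tau)\big)\,d\tau\ge0.$$
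This proves the claim.

By the claim, no hyperplane strictly separates the origin from the excess vectors of $\mathcal Y$. These vectors lie in a space of dimension $2j$. By Carathéodory's theorem, a convex combination of at most $2j+1$ flows of $\mathcal Y$ has zero excess everywhere. This flow is bounded by the componentwise maximum of at most $4j+2$ flows $y^W$. Opening its support gives a feasible solution of cost at most $(4j+2)z_k$. □

#### 3.3.2 Comparison of consecutive levels

Proposition 3 implies $z_{k+1}\le nz_k$. For every fixed $k$, this order is attained.

**Theorem 3.** *For every $k\ge2$ and every even $N\ge2$, there is a constant capacity instance on $n=kN+2$ nodes with*
$$z_k\le2k+2\qquad\text{and}\qquad z_{k+1}=z^*=N/2.$$
*For $k=2$, adding $N$ three-partition flow cover inequalities of [3] to the linear relaxation already gives the bound $z^*$.*

*Proof.* Let $\Delta_i=(kN)^{i-1}$ for $i\ge1$, and let $\Delta=\Delta_1+\dots+\Delta_k$. The network has a node $s$ with supply $N/2$ and a hub $h$ with supply $N\Delta-N/2$. For $g=1,\dots,N$ it has a chain of nodes $v^g_1,\dots,v^g_k$, where $v^g_i$ has demand $\Delta_i$. Write $v^g_0=s$.

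The *forward* arc $a^g_i=(v^g_{i-1},v^g_i)$ has fixed cost $\Delta_i$. The reverse arcs $\bar a^g_i=(v^g_i,v^g_{i-1})$, the arcs $f^g=(h,v^g_k)$ and the arc $(h,s)$ are free. There are no variable costs, and $c=2(N\Delta)^2$.

*The bound $z_{k+1}$.* Consider the partition whose parts are the $k$ single nodes of chain $g$ and the rest of the network. The inequality
$$y_{f^g}\ge\sum_{i=1}^k\Delta_i(1-x_{a^g_i})\tag{9}$$
is valid for this partition. Indeed, if $a^g_i$ is the first closed forward arc of the chain, then $f^g$ must carry the demand of $v^g_i,\dots,v^g_k$. (This is an inequality of the mixing type [13].)

Conservation at $h$ gives $\sum_gy_{f^g}\le N\Delta-N/2$. Summing (9) over $g$ therefore gives $qx\ge N/2$. Opening $a^g_1$ in half of the chains and serving all other demand from $h$ attains this value. So $z_{k+1}=z^*=N/2$.

For $k=2$, take the type 2 inequality (8) of [3] for the nodes $v^g_1$ and $v^g_2$, with the minimal cover $S_1^+=\{a^g_1\}$, $S_2^+=\emptyset$, $S_{12}=\{a^g_2\}$. Its parameters are $\rho_1=\Delta_1$ and $\rho_2=\Delta_1+\Delta_2$. Dropping its nonnegative terms for $f^g$ and $\bar a^g_2$, we see that it implies
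$$y_{a^g_1}-y_{\bar a^g_1}+\Delta_1(1-x_{a^g_1})+\Delta_2(1-x_{a^g_2})\le\Delta.$$
Together with the conservation equation $y_{a^g_1}-y_{\bar a^g_1}+y_{f^g}=\Delta$, this gives (9).

*The bound $z_k$.* Let $|\Pi|\le k$. We construct a random point of $X_\Pi$. Open all free arcs, and start by serving every chain node from $h$ along $f^g$ and reverse arcs. To *serve $v^g_j$ through* a node $v^{g'}_i$ of the same part, remove $\Delta_j$ units from the path from $h$ to $v^g_j$. Then open $a^{g'}_1,\dots,a^{g'}_i$ and send $\Delta_j$ units along them. For $i=0$, no arc is used.

Call a part *large* if it contains at least $N/(2k)$ of the nodes $v^g_1$. The large parts together contain at least $N/2$ of these nodes. We make the following changes.

- In each large part, choose one of the nodes $v^g_1$ uniformly at random, and serve all of them through it.
- For each chain $g$ whose first node is not in a large part, two of the $k+1$ nodes $v^g_0,\dots,v^g_k$ share a part, say $v^g_i$ and $v^g_j$ with $i<j$. With probability $1/\Delta_j$, serve $v^g_j$ through $v^g_i$.

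The total amount $\sigma$ that is rerouted is always at least $N/2$. Sending $\sigma-N/2$ units on $(h,s)$ gives a point of $X_\Pi$ in which no arc carries more than $N\Delta$. Its mean $(\bar x,\bar y)$ satisfies
$$\bar y_{f^g}=\Delta-1,\qquad\bar y_{(h,s)}=\frac N2,\qquad\bar x_{a^g_1}\le\frac{2k}N+\frac1{\Delta_2},\qquad\bar x_{a^g_i}\le\frac1{\Delta_{i+1}}\quad(i\ge2).$$

Define $y^*$ as follows. Serve every $v^g_1$ along its own arc $a^g_1$, serve all other chain nodes from $h$, and send $N/2$ units on $(h,s)$. Then add $N\Delta$ units to every forward and every reverse arc. This flow has zero excess everywhere. It equals $\bar y$ on the arcs leaving $h$, and $\bar y\le y^*\le2N\Delta$ on the other arcs. So (1) holds with $\theta=1/(N\Delta)$.

Neither $y^*$ nor the upper bounds on $\bar x$ depend on $\Pi$. Proposition 4 therefore gives a point of $P_k$ of cost at most
$$2k+N\sum_{i=1}^k\frac{\Delta_i}{\Delta_{i+1}}+N\Delta\theta=2k+2.\qquad\square$$

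## 4 Conclusion

For constant capacity CFNF with nonnegative costs, we determined the worst-case gap of the $k$-partition closure up to a constant factor for fixed $k$, up to a polylogarithmic factor for $k\le n^{1-\varepsilon}$, and up to a factor $n^{o(1)}$ for all $k=o(n)$. An additional part can close the whole gap on a given network, but a bounded gap on all networks requires $(1-o(1))n$ parts.

Our bounds do not match in two respects. For $k\le\sqrt n$, the gap lies between the orders $n/\log k$ and $n/\log\log k$. For $k=\alpha n$ with $0<\alpha<1$ fixed, we have not determined the exponent of $n$.

The lower bounds concern inequalities that are valid for shrunken copies of the original formulation. They do not cover extended formulations, cuts derived from earlier cuts, or variable fixing based on the objective. Networks with additional structure, such as the random instances of [3], may also admit much better guarantees.

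## References

[1] Y.K. Agarwal, k-partition-based facets of the network design problem, Networks 47 (2006), 123–139.

[2] A. Atamtürk, Flow pack facets of the single node fixed-charge flow polytope, Oper Res Lett 29 (2001), 107–114.

[3] A. Atamtürk, A. Gómez, and S. Küçükyavuz, Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems, Networks 67 (2016), 299–315. Equation numbers refer to BCOL Research Report 15.02.

[4] A. Atamtürk and O. Günlük, Multi-commodity multi-facility network design, arXiv:1707.03810.

[5] A. Atamtürk, S. Küçükyavuz, and B. Tezel, Path cover and path pack inequalities for the capacitated fixed-charge network flow problem, arXiv:1705.05920.

[6] D. Bienstock, S. Chopra, O. Günlük, and C.Y. Tsai, Minimum cost capacity installation for multicommodity network flows, Math Program 81 (1998), 177–199.

[7] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro, and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs, arXiv:1606.08951.

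[8] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, Proc 11th ACM-SIAM Symp Discrete Algorithms, 2000, 106–115.

[9] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, Approximability of capacitated network design, arXiv:1009.5734.

[10] Y. Chen, Z. Tan, and M. Yang, Lower bounds on flow sparsifiers with Steiner nodes, arXiv:2602.12645.

[11] D. Gale, A theorem on flows in networks, Pacific J Math 7 (1957), 1073–1082.

[12] Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh, Lifted flow cover inequalities for mixed 0-1 integer programs, Math Program 85 (1999), 439–467.

[13] O. Günlük and Y. Pochet, Mixing mixed-integer inequalities, Math Program 90 (2001), 429–457.

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, J Amer Statist Assoc 58 (1963), 13–30.

[15] A. Jozefiak, F.B. Shepherd, and N. Weninger, A knapsack intersection hierarchy applied to all-or-nothing flow in trees, arXiv:2201.02914.

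[16] T. Magnanti, P. Mirchandani, and R. Vachani, The convex hull of two core capacitated network design problems, Math Program 60 (1993), 233–250.

[17] M.W. Padberg, T.J. Van Roy, and L.A. Wolsey, Valid linear inequalities for fixed charge problems, Oper Res 33 (1985), 842–861.

## A Proof of Proposition 6

The proof combines a union bound with the standard device of deleting sets that fail to expand. A related effect, that contracting an undirected expander creates short paths, is used by Chen, Tan and Yang [10] to obtain lower bounds for flow sparsifiers.

Each node of $I$ makes $D$ independent uniform draws from $J$. The drawn pairs are the arcs of the graph. In this proof we count draws with multiplicity and take them in a fixed order.

Given disjoint sets $U_1,U_2,\dots\subseteq I$ and a family $\mathcal B$ of disjoint blocks, call a draw from $U_j$ a *repeat* if it lands in a block that was hit by an earlier draw from the same $U_j$. We first show that the following two properties hold together with positive probability.

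(i) For all $F\subseteq I$ and $S\subseteq J$, at least $D|F||S|/w-\gamma Dw$ draws go from $F$ to $S$.

(ii) For all disjoint sets $U_1,U_2,\dots$ and all families $\mathcal B$ such that $|N_{\mathcal B}(U_j)|<R$ for every $j$, there are fewer than $\gamma Dw$ repeats.

Hoeffding's inequality [14] states that a sum of at most $M$ independent indicators falls below its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/M)$. Hence (i) fails with probability at most
$$4^w\exp(-2\gamma^2Dw)\le(4/e^2)^w<0.6.$$

For (ii), fix the sets $U_j$ and the family $\mathcal B$. There are at most $(w+1)^{2w}\le w^{4w}$ choices, since (3) implies $w\ge2$. Call a repeat from $U_j$ *early* if the blocks hit by the previous draws from $U_j$ have total size less than $R$. Conditional on all previous draws, a given draw is an early repeat with probability at most $R/w$.

Let $\ell=\lceil\gamma Dw\rceil$. By (3), the probability of at least $\ell$ early repeats is at most
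$$\binom{Dw}\ell\Big(\frac Rw\Big)^\ell\le\Big(\frac{eR}{\gamma w}\Big)^\ell\le w^{-6\ell/(\gamma D)}\le w^{-6w}.$$
Under the hypothesis of (ii), every repeat is early. So (ii) fails with probability at most $w^{-2w}\le1/16$. Fix an outcome that satisfies both (i) and (ii).

Now let $\mathcal B$ be a family of disjoint blocks of size at most $m$, and let $\mu=\frac1w\sum_{B\in\mathcal B}|B|^2$. Starting from $I$, repeatedly delete a set $U_j$ with $|N_{\mathcal B}(U_j)|<\min\{K|U_j|,R\}$, for as long as the remaining nodes contain one. Let $F$ be the union of the deleted sets. Then $Y=I\setminus F$ satisfies (4), and it remains to show that $|F|<\eta w$.

Give each draw a weight equal to the size of the block in which it lands, or zero if it lands in no block. For $i=1,\dots,m$, apply (i) to $F$ and the union of the blocks of size at least $i$. Summing over $i$ shows that the draws from $F$ have total weight at least $D|F|\mu-m\gamma Dw$. By (ii), the repeats have total weight at most $m\gamma Dw$. The other draws from $F$ have total weight exactly $\sum_j|N_{\mathcal B}(U_j)|$.

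If $|F|\ge\eta w$, it follows that
$$\sum_j|N_{\mathcal B}(U_j)|\ge D|F|\mu-2m\gamma Dw\ge D|F|\Big(\mu-\frac{\eta m}2\Big)=K|F|.$$
This contradicts the choice of the sets $U_j$. □
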